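\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{E-backtesting and regulatory arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Expected Shortfall (ES) is subadditive, and a bank is therefore thought to gain nothing by splitting its portfolio among desks or subsidiaries. A regulator, however, does not observe ES and has to rely on backtests. We ask how much capital can be enforced when each of $n$ desks is backtested on its own record. For ES at level $p$, the answer changes abruptly at $n=1/(1-p)$, that is, at 40 desks for the Basel level. With fewer desks, one e-backtest enforces the full ES of the total loss, although the standard betting processes do not. From this number on, no backtest enforces any capital, and beyond it every desk can be made exactly truthful given its own record. If the gap between the ES and Value-at-Risk forecasts is limited to $K$, the minimax detection time has order $1$, $(\log K/\log\log K)^2$ and $K^\theta$ below, at and above the threshold, with an explicit exponent $\theta$. The all-or-nothing dichotomy extends to every law-invariant coherent risk measure.
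\end{abstract}

\section{Introduction}

A main argument for the Expected Shortfall (ES) over the Value-at-Risk (VaR) concerns regulatory arbitrage. Fix a level $p\in(0,1)$ and write $\beta=1-p$ throughout. A bank that divides a loss $L$ among $n$ units can reduce its total $\VaR_p$ to $\VaR_{1-n\beta}(L)$ if $n\beta<1$, and to $-\infty$ otherwise \citep{ELW18}. No reduction is possible for ES, because it is subadditive.

This argument assumes that each unit holds its true ES. In practice a unit holds what it reports, and its reports are disciplined by a backtest. The units may be trading desks, which are backtested individually under \citet{BCBS19}, or subsidiaries that answer to different supervisors; we call them desks. The e-backtests of \citet{WWZ26} appear well suited to this situation. Their e-statistic has mean larger than $1$ whenever ES is under-reported, whatever VaR forecast comes with it. Hence, on each day on which the total capital is too low, some desk produces an e-value with conditional mean larger than $1$. But that desk may change from day to day, and its tester may not know when its turn has come. This raises the following question.
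\begin{quote}
\emph{If each of $n$ desks passes its own backtest, how much capital must the bank hold?}
\end{quote}
Table \ref{tab:1} summarizes the answer for ES.

\begin{table}[t]
\centering\small
\caption{Total capital for a loss $L$ divided among $n$ desks, with $\beta=1-p$}
\label{tab:1}
\vspace{.1in}
\begin{tabular}{lccc}
\toprule
 & $n\beta<1$ & $n\beta=1$ & $n\beta>1$\\
\midrule
Least total VaR, true values (known) & $\VaR_{1-n\beta}(L)$ & $-\infty$ & $-\infty$\\
Least total ES, true values (known) & $\ES_p(L)$ & $\ES_p(L)$ & $\ES_p(L)$\\
ES enforced by backtests (Theorem \ref{th:es}) & $\ES_p(L)$ & $-\infty$ & $-\infty$\\
Order of detection time (Theorem \ref{th:rate}) & $1$ & $(\log K/\log\log K)^2$ & $K^\theta$\\
\bottomrule
\end{tabular}

\vspace{.1in}
\emph{Notes:} In the last row, no ES forecast exceeds the accompanying VaR forecast by more than $K$.
\end{table}

We make four contributions. First, we show in Section \ref{sec:ex} that two desks already suffice to save capital against the GREE, GREL and GREM methods of \citet{WWZ26} (Proposition \ref{prop:rot}). Second, after setting up the problem in Section \ref{sec:def}, we prove in Section \ref{sec:es} that a different betting process removes this arbitrage if $n\beta<1$, and that no backtest of any kind can do so if $n\beta\ge1$ (Theorem \ref{th:es}). Thus ES, when enforced by backtesting, collapses at exactly the same number of desks as VaR. Third, in Section \ref{sec:rate} we find the optimal detection time, up to constant factors, when the reports are constrained (Theorem \ref{th:rate}). Fourth, in Section \ref{sec:coh} we compute the enforceable capital for every law-invariant coherent risk measure and every $n$ (Theorem \ref{th:coh}). The two propositions have short proofs, which are given in the text. The theorems are proved in Appendix \ref{app}.

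\subsection{Related literature}

Regulatory arbitrage by splitting was formalized by \citet{W16}, and it was studied for quantile-based risk measures by \citet{ELW18} and \citet{Weber18}. In these papers the risk measure is applied to the true distribution of each part, and coherent risk measures admit no arbitrage.

Backtests of conditional calibration were studied by \citet{NZ17}. Anytime-valid tests for ES were developed by \citet{WWZ26} and \citet{CLZ24}. More recently, \citet{OD26} treated Bayes pairs and sample sizes, and \citet{WY26} dispensed with the VaR forecast under time-series models. These works concern one portfolio. The closest to our question is the discussion in \citet{WWZ26} of a bank that over-reports first and under-reports later. We are not aware of earlier results on splitting a portfolio in order to pass backtests.

Two of our ingredients are borrowed. The statistic $z+(x-z)_+/\beta-r$ on which we bet is that of the ridge backtest of \citet{AS17}; our contribution there is the weight attached to it. The strategy that defeats all backtests is a many-player version of the two-envelope paradox with a proper prior \citep{N89,B95}. Similar chains of mutual uncertainty appear in the e-mail game of \citet{R89} and in the critical path result of \citet{KM97}, where the threshold is also that certain probabilities add up to $1$.

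\section{Splitting a portfolio: Two illustrative examples}\label{sec:ex}

We first recall the procedure of \citet{WWZ26}. Before the loss $L_t$ is realized, a desk reports forecasts $r_t$ of ES and $z_t$ of VaR. The null hypothesis is
\begin{equation}\label{eq:H0}
H_0:\quad r_t\ge \ES_p(L_t|\F_{t-1})\quad\text{and}\quad z_t=\VaR_p(L_t|\F_{t-1})\quad\text{for all }t\in\N.
\end{equation}
For a predictable betting process $(\lambda_t)$ in $[0,1]$, put
\begin{equation}\label{eq:M}
M_T=\prod_{t=1}^T\bigl(1-\lambda_t+\lambda_t e(L_t,r_t,z_t)\bigr),\qquad e(x,r,z)=\frac{(x-z)_+}{\beta(r-z)}.
\end{equation}
Under $H_0$ this is a non-negative supermartingale, so it reaches $1/\alpha$ with probability at most $\alpha$ \citep{V39}. The GREE method takes $\lambda_t$ to maximize $\sum_{k<t}\log(1-\lambda+\lambda e(L_k,r_k,z_k))$ over $\lambda\in[0,1/2]$. The GREL method does the same with $e(L_k,r_t,z_t)$, and GREM averages the two e-processes. We use exact maximizers, and the smallest one in case of ties.

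\begin{example}[Rotation]\label{ex:rot}
Let $n\ge2$ and $n\beta<1$, and let the total losses be iid copies of an integrable $L$. Suppose that $z=\VaR_{1-n\beta}(L)$ and $r=\ES_{1-n\beta}(L)$ satisfy $0\le z<r$, and take $\epsilon\in(0,r-z]$. Each morning, the bank books the whole portfolio to one desk, chosen uniformly and independently. That desk reports $(r,z)$. The other desks have loss $0$ and report $(\epsilon,0)$.

The total capital is $r+(n-1)\epsilon$. For a standard normal loss we have $\ES_{0.975}(L)=2.34$, whereas $r=2.06$, $1.27$ and $0.80$ for $n=2$, $10$ and $20$.
\end{example}

\begin{proposition}\label{prop:rot}
In Example \ref{ex:rot}, the GREE, GREL and GREM e-processes of each desk are supermartingales. Hence each of them reaches $1/\alpha$ with probability at most $\alpha$.
\end{proposition}
\begin{proof}
Condition on the desk's data up to day $t-1$. Let $\lambda$ and $\lambda'$ be the bets that would follow the reports $(r,z)$ and $(\epsilon,0)$. Since $\E[(L-z)_+]=n\beta(r-z)$, the e-value has mean $n$ in the first case, and it is $0$ in the second. The next factor in \eqref{eq:M} therefore has mean $1+(1-1/n)(\lambda-\lambda')$. For GREE, $\lambda=\lambda'$. For GREL, note that $e(x,\epsilon,0)\ge e(x,r,z)$ for all $x$, and that the derivative of $\log(1-\lambda+\lambda y)$ in $\lambda$ increases with $y$. Hence $\lambda\le\lambda'$. The claim for GREM follows by averaging.
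\end{proof}

Rotation leaves a visible pattern in the data of each desk, which a better test can exploit. The next strategy leaves none.

\begin{example}[Ladder]\label{ex:lad}
Let $p=0.975$, $n=100$ and $|L|\le1$. Put $\sigma_0=1$ and $\sigma_j=400(\sigma_{j-1}+1)$. Each morning, the bank draws a level $J\ge1$ with $\p(J=j)=2^{-j}$ and picks a desk uniformly. This desk gets the label $J$, takes the loss $L$, and pays $\sigma_{J-1}$ to each of the other 99 desks, which get the label $J-1$. A desk with label $j$ reports $(r,z)=(0,-\sigma_j)$.

Given the label $j\ge1$, a desk is the payer with probability $2/101<\beta$, and then its loss lies between $0$ and $99\sigma_j/400$. Otherwise its loss is $-\sigma_j$. Its conditional VaR is thus $-\sigma_j$, and its conditional ES is at most
\[
-\sigma_j+40\cdot\frac{2}{101}\cdot\frac{499}{400}\,\sigma_j<0 .
\]
A desk with label $0$ has the sure loss $-\sigma_0$. So every desk satisfies \eqref{eq:H0} in the filtration of its own data, and the bank holds no capital.
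\end{example}

Example \ref{ex:lad} does not contradict subadditivity, because the desks condition on different information. Nor can we restore the inequality by taking expectations, since $\E[\sigma_J]=\infty$.

\section{Records, backtests and splitting strategies}\label{sec:def}

Let $\M_1$ and $\M_\infty$ be the sets of distributions on $\R$ with finite mean and with compact support. We take $\VaR_a$ to be the lower $a$-quantile and $\ES_a=(1-a)^{-1}\int_a^1\VaR_v\,\mathrm dv$, with $\ES_1$ the essential supremum. For $a\in(0,1)$ and integrable $X$, \citet{RU02} showed that
\begin{equation}\label{eq:RU}
\ES_a(X)=\min_{z\in\R}\Bigl\{z+\frac{\E[(X-z)_+]}{1-a}\Bigr\},\quad\text{with the minimum attained at }z=\VaR_a(X).
\end{equation}
Let $\rho$ be a law-invariant coherent risk measure on the bounded random variables of an atomless probability space. That is, $\rho$ is monotone, cash additive, positively homogeneous and subadditive. We view it as a function on $\M_\infty$, and on $\M_1$ in the case of ES. We write $x\wedge y=\min\{x,y\}$ and $x_-=(-x)_+$, and we use ``increasing'' and ``decreasing'' in the non-strict sense.

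To make the impossibility results as strong as possible, we let each desk disclose a whole predictive distribution. A \emph{report} is a pair $(r,G)$ of a capital amount $r$ and a distribution $G$ with $\rho(G)\le r$.

\begin{definition}[Records and backtests]
A \emph{record} is a sequence $(L_t,r_t,G_t)_{t\in\N}$ of losses and reports. It is \emph{truthful} if, for each $t$, $G_t$ is the conditional distribution of $L_t$ given $(r_t,G_t)$ and the record before day $t$. A \emph{backtest} of level $\alpha$ is a stopping time $\tau$ of the record such that $\p(\tau<\infty)\le\alpha$ for every truthful record.
\end{definition}

For $\rho=\ES_p$ we put $z_t=\VaR_p(G_t)$, and we call $r_t-z_t\ge0$ the \emph{spread}. A truthful record satisfies \eqref{eq:H0}, so every test of \eqref{eq:H0} at level $\alpha$ is a backtest. The ES backtests constructed in Sections \ref{sec:es} and \ref{sec:rate} use only $(L_t,r_t,z_t)$, and they are valid under \eqref{eq:H0}.

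\begin{definition}[Splitting strategies]
Let the total loss $(L_t)$ be adapted to the bank's filtration $(\F_t)$. A \emph{splitting strategy} consists of $n$ records $(L^i_t,r^i_t,G^i_t)_{t\in\N}$ with $\F_t$-measurable losses, $\F_{t-1}$-measurable reports, and $\sum_{i=1}^nL^i_t=L_t$. Its \emph{total capital} is $r_t=\sum_{i=1}^n r^i_t$. We denote by $\cS_n(F,c)$ the set of splitting strategies such that, for all $t$, $r_t\le c$ and $L_t$ has distribution $F$ given $\F_{t-1}$.
\end{definition}

The filtration $(\F_t)$ includes any randomization used by the bank. In $\cS_n(F,c)$, the bank has no advance information on its total loss, so the correct capital is unambiguously $\rho(F)$.

A backtest $\tau$ is applied to each of the $n$ records, and we write $\tau^*$ for the first time at which some desk is rejected. We fix $\alpha\in(0,1/n)$, so that a bank with $n$ truthful desks has a positive probability of never being rejected.

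\begin{definition}[Enforceable capital]
For $F\in\M_\infty$, the \emph{enforceable capital} $\rho^{(n)}(F)$ is the supremum of all $c\in\R$ for which some backtest of level $\alpha$ has $\tau^*<\infty$ almost surely under every strategy in $\cS_n(F,c)$. Here $\sup\varnothing=-\infty$.
\end{definition}

\section{E-backtesting Expected Shortfall desk by desk}\label{sec:es}

In Example \ref{ex:rot}, the tester loses as much on the days with a tiny spread as she wins on the other days. The remedy is to make the bet proportional to the spread. A bet cannot exceed $1$, however, so proportionality must end somewhere, and this is what Example \ref{ex:lad} exploits.

For a decreasing function $w:[0,\infty)\to[0,\infty)$, consider the bet $\lambda=sw(s)$ on a report with spread $s$. Provided that $\lambda\le1$, it gives the factor
\begin{equation}\label{eq:factor}
1+w(s)\Bigl(\frac{(x-z)_+}{\beta}-s\Bigr)
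\end{equation}
in \eqref{eq:M}. We use \eqref{eq:factor} also when $s=0$. Its conditional mean under \eqref{eq:H0} is at most $1$.

Now fix a day, order the spreads of the desks as $s_1\ge\dots\ge s_n$, and let $\bar s$ be their sum. Let $X=L-r$ be the total loss minus the total capital. Since $\sum_i(L^i-z^i)=X+\bar s$, the payoffs $w(s_i)(L^i-z^i)_+/\beta$ add up to at least $U$, and the bets add up to $\Lambda$, where
\begin{equation}\label{eq:UL}
U=\frac{w(s_1)(X+\bar s)_+}{\beta},\qquad \Lambda=\sum_{i=1}^n s_iw(s_i).
\end{equation}
These quantities do not depend on how the loss is allocated. The next inequality shows where the threshold comes from.

\begin{proposition}\label{prop:cap}
Let $w(s)=1\wedge(\kappa/s)$ with $\kappa>0$. For any integrable $X$ and any constants $s_1\ge\dots\ge s_n\ge0$,
\[
\E[U]-\Lambda\ \ge\ \ES_p(X)\wedge\frac{\kappa(1-n\beta)-d}{\beta},\qquad\text{where }d=\ES_p(X)-\E[X].
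\]
\end{proposition}
\begin{proof}
Write $E=\ES_p(X)$ and $a=w(s_1)$. By \eqref{eq:RU}, $\E[U]\ge a(E+\bar s)$. Moreover, $\Lambda\le\bar s-(1-a)s_1$. Hence
\[
\E[U]-\Lambda\ge E+(1-a)(s_1-E-\bar s),
\]
which is at least $E$ if $a=1$ or $E+\bar s\le s_1$. In the remaining case, $as_1=\kappa$ and $\E[(X+\bar s)_+]\ge E-d+\bar s>s_1-d$. As $d\ge0$, this gives $\E[U]\ge(\kappa-d)/\beta$, while $\Lambda\le n\kappa$.
\end{proof}

Thus, if $n\beta<1$ and $\kappa$ is large, the combined expected gain of the $n$ testers is at least the capital shortfall of the bank. To avoid tuning, let $M^{j,\kappa}$ be the product of the factors \eqref{eq:factor} with $w(s)=2^{-j}/\max\{s,\kappa\}$, and define
\begin{equation}\label{eq:mix}
M_T=\sum_{j,\kappa\in\N}\frac{M^{j,\kappa}_T}{j(j+1)\kappa(\kappa+1)},\qquad \tau=\inf\{T:M_T\ge1/\alpha\}.
\end{equation}
This is a test of \eqref{eq:H0} at level $\alpha$, and it depends only on $p$ and $\alpha$.

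\begin{theorem}\label{th:es}
Let $\rho=\ES_p$ and $n\in\N$.
\begin{enumerate}
\item[(i)] Suppose that $n\beta<1$, and use the backtest \eqref{eq:mix}. Take any splitting strategy such that $\E[L_t^2|\F_{t-1}]\le B^2$ and $r_t\ge-B$ for all $t$ and some constant $B>0$. Then, almost surely, either some desk is rejected or
\[
\sum_{t=1}^T\bigl(\ES_p(L_t|\F_{t-1})-r_t\bigr)\le C\sqrt{T\log\log T}\quad\text{for all large }T,
\]
where $C$ depends only on $n$, $p$ and $B$.
\item[(ii)] Suppose that $n\beta\ge1$. For all $F\in\M_\infty$, $c\in\R$ and $\epsilon>0$, there is a strategy in $\cS_n(F,c)$ under which the law of each desk's infinite record is within total variation distance $\epsilon$ of the law of a truthful record. If $n\beta>1$, each desk's record can be made iid and truthful.
\end{enumerate}
\end{theorem}

Part (i) needs no stationarity, and it places no restriction on the losses or reports of the individual desks. In part (ii), one strategy works against all backtests at once: each desk is ever rejected with probability at most $\alpha+\epsilon$. Lowering each reported amount $r$ to $\rho(G)$ only reduces the total capital, so two-sided tests do not help either.

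\begin{remark}\label{rem:fix}
There are two ways to escape part (ii). A regulator who sees all records can add them up and apply part (i) with $n=1$. A regulator who sees only one record can impose a bound on the spread. Then $a=1$ in the proof of Proposition \ref{prop:cap} for large $\kappa$, and part (i) holds for every $n$.
\end{remark}

\section{Optimal betting when the spread is bounded}\label{sec:rate}

We next quantify the second remedy in Remark \ref{rem:fix}. Fix $n\ge2$, $F\in\M_\infty$ and $c<\ES_p(F)$. The minimax detection time is
\[
\mathcal T(K)=\inf_\tau\ \sup\ \E[\tau^*],
\]
where the infimum is over all backtests of level $\alpha$, and the supremum is over the strategies in $\cS_n(F,c)$ whose spreads never exceed $K$. We write $\asymp$ if the ratio of two quantities stays between positive constants, which may depend on $n$, $p$, $\alpha$, $F$ and $c$.

\begin{theorem}\label{th:rate}
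As $K\to\infty$,
\[
\mathcal T(K)\asymp
\begin{cases}
1&\text{if }n\beta<1,\\
(\log K/\log\log K)^2&\text{if }n\beta=1,\\
K^\theta&\text{if }n\beta>1,
\end{cases}
\]
where $\theta$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:theta}
(1-\theta)(\beta\theta)^{\theta/(1-\theta)}=\frac{p}{(n-1)\beta}.
\end{equation}
In each case the order is attained by an e-backtest whose bet is a function of the current spread alone.
\end{theorem}

The bets that attain these orders are all linear for small spreads. For large spreads $s$ they are, up to a normalization depending on $K$, of order $1$, $\log s/\log\log s$ and $s^\theta$, respectively. At $p=0.975$, we have $\theta\approx0.12$ for 100 desks and $\theta\approx0.37$ for 1000 desks. So a bank needs very large internal transfers to delay a well-designed backtest. In contrast, Example \ref{ex:rot} uses no such transfers and works forever against GREE, GREL and GREM.

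\section{Characterizing the enforceable capital of coherent risk measures}\label{sec:coh}

One may hope that another coherent risk measure degrades more gradually as $n$ grows. This never happens. Let $\Ber(t)$ be the Bernoulli distribution with mean $t$, and define
\[
\beta_\rho=\inf\{t\in(0,1]:\rho(\Ber(t))=1\},\qquad
\rho_*(F)=\sup_{\epsilon\in(0,1)}\ \inf_{k\in\N}\ \rho\bigl((1-\epsilon)F+\epsilon\delta_{-k}\bigr).
\]
A loss with probability above $\beta_\rho$ must be covered in full. The value $\rho_*(F)\le\rho(F)$ is the capital that remains when a desk may claim a very rare and very large gain. As in \citet{BS56}, data cannot refute such a claim.

\begin{theorem}\label{th:coh}
For every law-invariant coherent risk measure $\rho$, every $n\in\N$ and every $F\in\M_\infty$,
\[
\rho^{(n)}(F)=
\begin{cases}
\rho_*(F)&\text{if }n\beta_\rho<1,\\
-\infty&\text{if }n\beta_\rho\ge1.
\end{cases}
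\]
In the first case, a single backtest works for all $F\in\M_\infty$ and all $c<\rho_*(F)$.
\end{theorem}

In particular, $\rho^{(n)}$ equals either $\rho^{(1)}$ or $-\infty$. Splitting saves nothing or everything, and which of the two occurs is decided by the values of $\rho$ on Bernoulli losses.

\begin{example}
For a probability measure $\mu$ on $[0,1]$, let $\rho_\mu=\int\ES_a\,\mu(\mathrm da)$, and let $p_0$ be the smallest point of the support of $\mu$. Then $\beta_{\rho_\mu}=1-p_0$. Suppose that $p_0>0$. For $a\ge\epsilon$ and large $k$, the value of $\ES_a$ at $(1-\epsilon)F+\epsilon\delta_{-k}$ is $\ES_{(a-\epsilon)/(1-\epsilon)}(F)$, and hence $(\rho_\mu)_*=\rho_\mu$. So a spectral risk measure is fully enforceable if and only if $n(1-p_0)<1$. Adding any positive weight on $\ES_{0.9}$ to $\ES_{0.975}$ lowers the critical number of desks from 40 to 10.
\end{example}

\section{Concluding remarks}

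Subadditivity rules out regulatory arbitrage when all units evaluate their risks with the same information. Separate backtests can only check each unit against its own record. We have shown that this weaker check enforces ES exactly when there are fewer than $1/(1-p)$ units.

For practice, the results suggest making bets proportional to the reported spread, bounding that spread, and backtesting the consolidated portfolio where possible. The impossibility result describes a limit of model-free testing, and we do not propose it as a realistic trading strategy: it uses hugely negative VaR forecasts, which a supervisor could reject on other grounds. Theorems \ref{th:rate} and \ref{th:coh} are proved for bounded iid total losses, and we have not optimized the constants or studied finite-sample power. It would be useful to know the best constants in Theorem \ref{th:rate}, and what can be enforced when each supervisor sees several desks.

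\appendix
\section{Proofs of the theorems}\label{app}

\subsection{Two lemmas}

All our detection results follow from the growth of the product of the $n$ e-processes.

\begin{lemma}\label{lem:prod}
For $i=1,\dots,n$, let $M^i_T=\prod_{t\le T}(1-\lambda^i_t+U^i_t)$, where $\lambda^i_t\ge0$ is predictable, $U^i_t\ge0$ is adapted, and $\Lambda_t=\sum_i\lambda^i_t\le1/2$. Let $U_t$ be adapted, with $0\le U_t\le\sum_iU^i_t$ and a finite conditional second moment, and put
\[
g_t=\E[U_t|\F_{t-1}]-\Lambda_t-\E[U_t^2|\F_{t-1}]-\Lambda_t^2 .
\]
Then $W_T=\exp(\sum_{t\le T}g_t)/\prod_iM^i_T$ is a non-negative supermartingale with $W_0=1$. In particular, if $g_t\ge g$ for all $t$ and a constant $g$, then $\p(\max_iM^i_T<a)\le a^n\exp(-gT)$ for all $a>0$.
\end{lemma}
\begin{proof}
Since $1-\lambda+U\ge(1-\lambda)(1+U)$, the product of the $n$ factors on day $t$ is at least $(1-\Lambda_t)(1+U_t)$. We have $1/(1-\Lambda_t)\le\exp(\Lambda_t+\Lambda_t^2)$ and $1/(1+U_t)\le1-U_t+U_t^2$. So the reciprocal of this product has conditional mean at most $\exp(-g_t)$. The last claim is Markov's inequality for $W_T$.
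\end{proof}

The second lemma generalizes Example \ref{ex:lad}. Fix $n\ge2$, $F\in\M_\infty$, $c\in\R$, and $b>0$ such that $|L-c|\le b$ for $L\sim F$. Take $q>0$ and $u\in(0,1)$ with
\begin{equation}\label{eq:adm}
\bigl(1+(n-1)u\bigr)\,\rho(\Ber(\pi))\le1,\qquad\text{where }\pi=\frac1{1+(n-1)q}.
\end{equation}
Take also $\psi_1,\psi_2,\ldots\ge0$ with $\sum_j\psi_j^2=1$. Put $\sigma_0=b$ and $\sigma_j=(\sigma_{j-1}+b)/u$, so that
\begin{equation}\label{eq:sigma}
\sigma_j\le\frac{2b\,u^{-j}}{1-u}.
\end{equation}
Let $G_j^-$ be the point mass at $c/n-\sigma_j$. For $j\ge1$, let $G_j^+$ be the law of $c/n+L-c+(n-1)\sigma_{j-1}$. Define $G_0=G_0^-$ and $G_j=\pi G_j^++(1-\pi)G_j^-$. The measure $G_j^+$ is concentrated on $[c/n,\,c/n+(n-1)u\sigma_j]$. Hence, by \eqref{eq:adm},
\[
\rho(G_j)\le c/n-\sigma_j+\sigma_j\bigl(1+(n-1)u\bigr)\rho(\Ber(\pi))\le c/n,
\]
and $(c/n,G_j)$ is a report.

A \emph{ladder} with parameters $(q,u,\psi)$ is the following allocation for one day. Independently of each other and of $L$, draw $J$ with $\p(J=j)=\psi_j^2$ and a uniformly distributed desk. This desk gets the label $J$ and the loss $c/n+L-c+(n-1)\sigma_{J-1}$. Every other desk gets the label $J-1$ and the loss $c/n-\sigma_{J-1}$. A desk with label $j$ reports $(c/n,G_j)$. The losses add up to $L$, and the total capital is $c$. The \emph{defect} of the ladder is
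\[
D=\sum_{j\ge1}\bigl(\psi_j-\psi_{j+1}/\sqrt q\bigr)^2 .
\]

\begin{lemma}\label{lem:lad}
Suppose that the bank uses independent ladders with defects $D_1,D_2,\dots$ on successive days. Then there is a truthful record such that, for each $T\le\infty$ and each desk, the laws of the two records up to day $T$ are within total variation distance $(2\sum_{t\le T}D_t)^{1/2}$.
\end{lemma}
\begin{proof}
On one day, the label and the loss of a given desk have the joint law
\[
Q=\frac1n\sum_{j\ge1}\psi_j^2\,\delta_j\otimes G_j^++\frac{n-1}n\sum_{j\ge0}\psi_{j+1}^2\,\delta_j\otimes G_j^-,
\]
whose components are mutually singular. Define $\tilde P$ by replacing $\psi_j^2$ with $\psi_{j+1}^2/q$ in the first sum, and normalize $\tilde P$ to a probability measure $P$. Under $P$, the loss has law $G_j$ given the label $j$. So independent days with laws of this form produce a truthful record.

Let $H$ denote the $L^2$ distance between square roots of densities. Then $H(\tilde P,Q)^2=D/n$. The square root of the density of $Q$ has norm $1$, so the reverse triangle inequality gives $H(P,\tilde P)\le H(\tilde P,Q)$. Therefore $H(P,Q)^2\le4D/n\le2D$. Finally, $H^2$ is subadditive over product measures, and the total variation distance is at most $H$. This proves the claim for finite $T$. The case $T=\infty$ follows by approximating events by cylinder sets.
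\end{proof}

We use three choices of $\psi$, where $N\in\N$.
\begin{enumerate}
\item[(a)] If $q<1$ and $\psi_j^2\propto q^{j-1}$ for all $j$, then $D=0$.
\item[(b)] If $q<1$, $\psi_j^2\propto q^{j-1}$ for $j\le N$, and $\psi_j=0$ for $j>N$, then $D=\psi_N^2\le q^{N-1}$.
\item[(c)] If $q\ge1$ and $\psi_j\propto(N+1-j)_+$, then $D\le6/N^2+2(q-1)^2$. Indeed, $\sum_j(\psi_j-\psi_{j+1})^2=N/\sum_{k\le N}k^2\le3/N^2$ and $0\le1-q^{-1/2}\le q-1$.
\end{enumerate}
In (b) and (c), no label exceeds $N$.

\subsection{Proof of Theorem \ref{th:es}}

(i) Write $E_t=\ES_p(L_t|\F_{t-1})-r_t$ and $B'=2B/\sqrt\beta$. By the Cauchy--Schwarz inequality, $\ES_p(L_t|\F_{t-1})\le B/\sqrt\beta$. So $E_t\le B'$, and the quantity $d$ in Proposition \ref{prop:cap}, computed given $\F_{t-1}$, is also at most $B'$. Fix an integer $\kappa\ge2B'/(1-n\beta)$. Then the lower bound in Proposition \ref{prop:cap} equals $E_t$.

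Take $j$ with $2^j\ge2n$ and put $\eta=2^{-j}/\kappa$. The process $M^{j,\kappa}$ uses the weight $w(s)=\eta(1\wedge(\kappa/s))$. The quantities in \eqref{eq:UL} therefore satisfy
\[
\E[U_t|\F_{t-1}]-\Lambda_t\ge\eta E_t,\qquad \Lambda_t\le\eta n\kappa\le\tfrac12,\qquad U_t\le\eta(|L_t|+B+n\kappa)/\beta,
\]
where the last bound uses $w(s_1)\bar s\le ns_1w(s_1)\le\eta n\kappa$. Lemma \ref{lem:prod} applies with $g_t\ge\eta E_t-\eta^2v$, where $v=(2B+n\kappa)^2/\beta^2+n^2\kappa^2$. Let $W^j$ be the resulting supermartingale. By Ville's inequality and the Borel--Cantelli lemma, almost surely $\sup_TW^j_T\le j^2$ for all large $j$.

If no desk is ever rejected, then $M^{j,\kappa}_T\le j(j+1)\kappa(\kappa+1)/\alpha$ for every desk and every $T$. Hence, for all large $j$ and all $T$,
\[
\sum_{t\le T}E_t\le\eta vT+\frac1\eta\Bigl(2\log j+n\log\frac{j(j+1)\kappa(\kappa+1)}\alpha\Bigr).
\]
Choose $j$ so that $2^{-j}$ is within a factor $2$ of $\sqrt{(\log\log T)/T}$. Then $\log j\sim\log\log T$, and the claim follows.

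(ii) We prove the statement for any $\rho$ and any $n\ge2$ with $n\beta_\rho\ge1$. This covers $\ES_p$, for which $\beta_\rho=\beta<1$. If $\pi<\beta_\rho$, then $\rho(\Ber(\pi))<1$, so \eqref{eq:adm} holds for small $u$.

If $n\beta_\rho>1$, we can choose $q<1$ with $\pi<\beta_\rho$. Use the ladder (a) on every day. Its defect is $0$, so each record is iid and truthful by Lemma \ref{lem:lad}.

If $n\beta_\rho=1$, then $\pi<\beta_\rho$ for every $q>1$. On day $t$, use the ladder (c) with $N=N_t$ and $q=1+1/N_t$, so that $D_t\le8/N_t^2$. Choose $(N_t)$ with $16\sum_tN_t^{-2}\le\epsilon^2$ and apply Lemma \ref{lem:lad}. \qed

\subsection{Proof of Theorem \ref{th:rate}}

Let $\delta=\ES_p(F)-c>0$ and $|L-c|\le b$. For $u\in[0,1]$ and $\vartheta\in(0,1)$, define
\[
q(u)=\frac{p+(n-1)u}{(n-1)\beta}=q(0)+\frac u\beta,\qquad
m(\vartheta)=\max_{u\in[0,1]}\Bigl(u^\vartheta-\frac u\beta\Bigr)=(1-\vartheta)(\beta\vartheta)^{\vartheta/(1-\vartheta)}.
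\]
The maximum is attained at $u=(\beta\vartheta)^{1/(1-\vartheta)}\in(0,1)$, so $m$ decreases strictly and continuously from $1$ to $0$. The sign of $q(0)-1$ is that of $1-n\beta$. If $n\beta>1$, then \eqref{eq:theta}, which reads $m(\theta)=q(0)$, has a unique solution, and $u_*=(\beta\theta)^{1/(1-\theta)}$ satisfies $q(u_*)=u_*^\theta<1$.

\paragraph{Lower bounds.}
The case $n\beta<1$ is trivial. For any $u\in(0,1)$, the choice $q=q(u)$ gives $\pi=\beta/(1+(n-1)u)$. Then \eqref{eq:adm} holds with equality, since $\ES_p(\Ber(\pi))=\pi/\beta$. As $\pi<\beta$, the report with label $j$ has spread $\sigma_j$.

Suppose that the bank repeats a ladder with defect $D>0$. By Lemma \ref{lem:lad}, every backtest has $\p(\tau^*\le T)\le n\alpha+n\sqrt{2DT}$. Taking $T=\lfloor(1-n\alpha)^2/(8n^2D)\rfloor$, we get
\begin{equation}\label{eq:low}
\E[\tau^*]\ge(T+1)\,\frac{1-n\alpha}2\ge\frac{(1-n\alpha)^3}{16n^2D}.
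\end{equation}
If $n\beta>1$, use (b) with $u=u_*$ and the largest $N$ such that $2bu_*^{-N}/(1-u_*)\le K$. Then $D\le u_*^{\theta(N-1)}=O(K^{-\theta})$. If $n\beta=1$, use (c) with $u=1/N$ and the largest $N$ such that $4bN^N\le K$. Then $q=1+n/N$, $D\le(6+2n^2)/N^2$, and $N\sim\log K/\log\log K$. In both cases, for large $K$, all spreads are at most $K$ by \eqref{eq:sigma}, and \eqref{eq:low} gives the lower bound.

\paragraph{Upper bounds.}
These follow from one criterion.

\begin{lemma}\label{lem:stake}
Let $f:[0,\infty)\to[0,\infty)$ be increasing and concave, with $f(x)=x$ on $[0,1]$. Suppose that, for some $K\ge1$, $c_0>0$ and $g\in(0,1]$,
\begin{equation}\label{eq:crit}
q(u)f(x)-f(ux)\ge c_0\bigl(1+gf(x)^2\bigr)\qquad\text{for all }x\in[1,K],\ u\in[0,1].
\end{equation}
Then $\mathcal T(K)\le C/g$, where $C$ depends only on $c_0$, $n$, $p$, $\alpha$, $b$ and $\delta$.
\end{lemma}
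\begin{proof}
Let $A=\max\{1,2b/(\beta c_0)\}$ and $w_0(s)=f(s/A)/s$, with $w_0(0)=1/A$. By concavity, $w_0$ is decreasing. Define $U$ and $\Lambda$ by \eqref{eq:UL} with $w=w_0$ and $X=L-c$. The total capital is at most $c$, so $U$ is still a lower bound for the sum of the payoffs. Put $x=s_1/A\le K$. All expectations are conditional on $\F_{t-1}$.

If $x\le1$, all weights equal $1/A$, and \eqref{eq:RU} gives $\E[U]-\Lambda\ge\delta/A$. If $x>1$, write $\bar s=s_1(1+(n-1)u)$ with $u\in[0,1]$. By concavity, $\Lambda\le f(x)+(n-1)f(ux)$. Also,
\[
\E[U]\ge\frac{w_0(s_1)(\bar s-b)}\beta\ge\frac{f(x)(1+(n-1)u)}\beta-\frac{c_0}2 .
\]
Hence $\E[U]-\Lambda\ge(n-1)(q(u)f(x)-f(ux))-c_0/2$. In both cases, with $c_1=((\delta/A)\wedge c_0)/2$,
\[
\E[U]-\Lambda\ge c_1\bigl(1+gf(x)^2\bigr).
\]
Moreover, $U\le(b+nf(x))/\beta$ and $\Lambda\le nf(x)$. So $U^2+\Lambda^2\le C_1(1+f(x)^2)$ for a constant $C_1$ depending only on $n$, $p$ and $b$.

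Let each tester use the weight $\eta gw_0$ for spreads up to $K$, and not bet otherwise, where
\[
\eta=\frac{c_1}{2C_1}\wedge\frac{c_0}{2nq(0)}.
\]
Taking $u=0$ in \eqref{eq:crit} gives $gf(K)\le q(0)/c_0$, so each bet is at most $1/(2n)$. In Lemma \ref{lem:prod} we then have
\[
g_t\ge\eta gc_1\bigl(1+gf(x)^2\bigr)-\eta^2g^2C_1\bigl(1+f(x)^2\bigr)\ge\eta gc_1/2 .
\]
Thus $\p(\tau^*>T)\le\alpha^{-n}\exp(-\eta gc_1T/2)$. Summing over $T$ proves the lemma.
\end{proof}

It remains to verify \eqref{eq:crit} with $c_0$ independent of $K$.

\emph{Case $n\beta<1$.} Take $f(x)=x\wedge1$, $g=1$ and $c_0=(q(0)-1)/2$.

\emph{Case $n\beta=1$.} Here $q(u)=1+nu$. Let $\chi(y)=y$ on $[0,1]$ and $\chi(y)=y^y$ on $[1,\infty)$. This function is convex and strictly increasing, and we let $f$ be its inverse. For $y\ge1$,
\[
\chi(y-1/2)\ge\chi(y)/(4y).
\]
Indeed, for $y\le3/2$ the left side is at least $1/2$ and the right side is less than $1/2$. For $y>3/2$, we have $\chi(y-1/2)/\chi(y)=y^{-1/2}(1-1/(2y))^{y-1/2}\ge(\mathrm ey)^{-1/2}$.

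Now let $x\ge1$ and $y=f(x)$. The left side of \eqref{eq:crit} is the sum of the non-negative terms $f(x)-f(ux)$ and $nuy$. If $u\le1/(4y)$, the first term is at least $1/2$ by the inequality above. Otherwise the second term is at least $1/2$. So \eqref{eq:crit} holds with $c_0=1/4$ and $g=f(K)^{-2}$. Finally, $f(K)\sim\log K/\log\log K$.

\emph{Case $n\beta>1$.} For $\vartheta\in[\theta,1)$, let $f_\vartheta(x)=\int_0^x(1\wedge y^{\vartheta-1})\,\mathrm dy$. For $x\ge1$ we have $x^\vartheta\le f_\vartheta(x)\le x^\vartheta/\vartheta$ and
\[
q(u)f_\vartheta(x)-f_\vartheta(ux)=\int_0^x\bigl(q(u)f_\vartheta'(y)-uf_\vartheta'(uy)\bigr)\,\mathrm dy .
\]
For $y\le1$, the integrand is $q(u)-u\ge q(0)$. For $y>1$, it is at least $(q(u)-u^\vartheta)y^{\vartheta-1}\ge(q(0)-m(\vartheta))y^{\vartheta-1}$. Fix $\theta'\in(\theta,1\wedge2\theta)$ and put $c_2=q(0)-m(\theta')\in(0,q(0))$. The integral is then at least $c_2$ for $\vartheta=\theta$, and at least $c_2x^{\theta'}$ for $\vartheta=\theta'$.

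Take $k=K^{\theta-\theta'}\le1$, $f=(f_\theta+kf_{\theta'})/(1+k)$ and $g=K^{-\theta}$. The left side of \eqref{eq:crit} is at least $c_2(1+kx^{\theta'})/2$. For $x\in[1,K]$ we have $kx^{\theta'}\le x^\theta$, so $f(x)\le2x^\theta/\theta$ and
\[
gf(x)^2\le\frac4{\theta^2}K^\theta(x/K)^{2\theta}\le\frac4{\theta^2}K^\theta(x/K)^{\theta'}=\frac4{\theta^2}\,kx^{\theta'}.
\]
Hence \eqref{eq:crit} holds with $c_0=c_2\theta^2/8$. \qed

\subsection{Proof of Theorem \ref{th:coh}}

\paragraph{Upper bounds.}
Suppose that some strategy in $\cS_n(F,c)$ puts each record within total variation distance $\epsilon<1/n-\alpha$ of a truthful one. Then $\p(\tau^*<\infty)\le n(\alpha+\epsilon)<1$ for every backtest. If $n\ge2$ and $n\beta_\rho\ge1$, the proof of Theorem \ref{th:es}(ii) provides such a strategy for every $c$, so $\rho^{(n)}(F)=-\infty$.

Next let $n$ be arbitrary and $c>\rho_*(F)$. Take $\epsilon_t>0$ with $\sum_t\epsilon_t<1/n-\alpha$, and take $k_t$ such that $(1-\epsilon_t)F+\epsilon_t\delta_{-k_t}$ has risk at most $c$. Let each desk take the loss $L_t/n$ and report the amount $c/n$, together with this distribution scaled by $1/n$. Its record is within distance $\sum_t\epsilon_t$ of a truthful one. Hence $\rho^{(n)}\le\rho_*$.

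If $n=1$ and $\beta_\rho=1$, let $\bar x$ be the upper endpoint of $F$. For large $k$,
\[
\rho\bigl((1-\epsilon)F+\epsilon\delta_{-k}\bigr)\le-k+(k+\bar x)\rho(\Ber(1-\epsilon)),
\]
which tends to $-\infty$. So $\rho^{(1)}(F)=\rho_*(F)=-\infty$.

\paragraph{Lower bound.}
Suppose that $n\beta_\rho<1$ and $c<\rho_*(F)$, and take $b>0$ with $|L-c|\le b$. We use the theorem of \citet{K01}, whose continuity assumption is automatic by \citet{JST06}: on $\M_\infty$, $\rho$ is the supremum of a family of functionals $\rho_\mu=\int\ES_a\,\mu(\mathrm da)$, where each $\mu$ is a probability measure on $[0,1]$. In particular, $\rho$ is increasing in the convex order.

\emph{Step 1: a finite spectral minorant.} There are $\epsilon\in(0,1)$ and $c'>c$ such that $F_k=(1-\epsilon)F+\epsilon\delta_{-k}$ satisfies $\rho(F_k)>c'$ for all $k$. Choose $\mu_k$ with $\rho_{\mu_k}\le\rho$ and $\rho_{\mu_k}(F_k)>c'$, and let $\mu$ be a weak limit point of $(\mu_k)$. The map $a\mapsto\ES_a(G)$ is continuous on $[0,1]$ for $G\in\M_\infty$, so $\rho_\mu\le\rho$. Since $F_k$ decreases stochastically in $k$, we also have $\rho_\mu(F_k)\ge c'$ for all $k$.

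For $a<\epsilon$, $\ES_a(F_k)$ decreases to $-\infty$, which forces $\mu([0,\epsilon))=0$. For large $k$, $F$ dominates $F_k$, so $\rho_\mu(F)\ge c'$. Round $a$ down to a fine finite grid in $[\epsilon,1)$. This yields a measure, again called $\mu$, with finite support in $(0,1)$ and
\[
\rho_\mu\le\rho,\qquad \delta:=\rho_\mu(F)-c>0 .
\]
From now on, $\epsilon$ denotes the smallest point of its support.

For a report $(r,G)$ and a loss $x$, put
\[
y=x-r,\qquad \zeta_a=\VaR_a(G)-r,\qquad s=-\int\zeta_a\,\mu(\mathrm da),\qquad Y=\int\frac{(y-\zeta_a)_+}{1-a}\,\mu(\mathrm da).
\]
Write $\E_G$ for the expectation when $x\sim G$. By \eqref{eq:RU}, $\E_G[Y]=\rho_\mu(G)-r+s\le s$, and in particular $s\ge0$. Since $-s\ge\zeta_\epsilon$, the event $\{y\le-s\}$ has probability at least $\epsilon$ under $G$. Thus, for every $\kappa>0$,
\begin{equation}\label{eq:neg}
\E_G[y_-\wedge\kappa]\ge\epsilon\,(s\wedge\kappa).
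\end{equation}

\emph{Step 2: a statistic that detects large values of $s$.} Fix $\beta'\in(\beta_\rho,1/n)$, so that $\rho(\Ber(\beta'))=1$. Average $G$ separately over its upper $\beta'$-tail and over the rest. The resulting two-point distribution is smaller than $G$ in the convex order, and its risk is its upper value $\ES_{1-\beta'}(G)$. Hence $\ES_{1-\beta'}(G)\le\rho(G)\le r$.

Let $s'=r-\VaR_{1-\beta'}(G)\ge0$. By \eqref{eq:RU}, $\E_G[(y+s')_+]\le\beta's'$. We also have $y_+\wedge\kappa\le\kappa(y+s')_+/(\kappa+s')$, and $\{y\le-s'\}$ has probability at least $1-\beta'$. Therefore
\begin{equation}\label{eq:pos}
\E_G[y_+\wedge\kappa]\le\beta'(s'\wedge\kappa)\le\frac{\beta'}{1-\beta'}\,\E_G[y_-\wedge\kappa].
\end{equation}
Since $n\beta'<1$, we can fix $h>\beta'/(1-\beta')$ with $(n-1)h\le1$. Put $c_0=\epsilon(h-\beta'/(1-\beta'))>0$ and
\[
R=(y_+\wedge\kappa)-h\,(y_-\wedge\kappa)+c_0\,(s\wedge\kappa).
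\]
By \eqref{eq:neg} and \eqref{eq:pos}, $\E_G[R]\le0$.

Consider one day of a strategy in $\cS_n(F,c)$, and mark the quantities of desk $i$ by the index $i$. Let $S=\max_is_i$ and $\nu=\sum_i(y_i)_-$. We have $\sum_iy_i\ge L-c\ge-b$. If all $y_i$ are negative, then $\nu\le b$. Otherwise at most $n-1$ of them are negative, and
\[
h\sum_i\bigl((y_i)_-\wedge\kappa\bigr)\le\nu\wedge\kappa\le b+\sum_i\bigl((y_i)_+\wedge\kappa\bigr).
\]
In both cases,
\begin{equation}\label{eq:R}
\sum_iR_i\ge c_0\,(S\wedge\kappa)-(1+h)b.
\end{equation}

\emph{Step 3: slowly decreasing weights.} For $\gamma\in(0,1)$, let $\omega(s)=(1-\gamma\log(1+s))_+$ and $\kappa=\exp(1/\gamma)/\gamma$. Then $s\,\omega(s)\le\gamma\kappa$. For $s\le S$ we also have $s(\omega(s)-\omega(S))\le\gamma s\log\frac{1+S}{1+s}\le\gamma S$. As $\omega$ is decreasing and $Y_i\ge0$, it follows that
\begin{equation}\label{eq:Y}
\sum_i\omega(s_i)(Y_i-s_i)\ge\omega(S)\sum_i(Y_i-s_i)-n\gamma\,(S\wedge\kappa).
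\end{equation}
With $\bar\zeta_a=\sum_i\zeta_{a,i}$, subadditivity of the positive part gives
\[
\sum_i(Y_i-s_i)\ge\Phi:=\int\Bigl(\bar\zeta_a+\frac{(L-c-\bar\zeta_a)_+}{1-a}\Bigr)\mu(\mathrm da),
\]
and $\E[\Phi|\F_{t-1}]\ge\delta$ by \eqref{eq:RU}. Define
\[
V=\omega(s)(Y-s)+\gamma(n+1)R/c_0 .
\]
Then $\E_G[V]\le0$, and $V\ge-v$ for the constant $v=\gamma\kappa(1+(n+1)h/c_0)$. So, for $\eta\le1/v$, the product of the daily factors $1+\eta V$ is a non-negative supermartingale under every truthful record.

Let $C=(n+1)(1+h)b/c_0$, which does not depend on $\gamma$. By \eqref{eq:R} and \eqref{eq:Y},
\[
\sum_iV_i\ge Z:=\omega(S)\Phi+\gamma\bigl((S\wedge\kappa)-C\bigr).
\]
Take $\gamma$ so small that $\kappa\ge2C$, $\omega(2C)\ge1/2$ and $\gamma C\le\delta/4$. If $S\ge2C$, then $\E[Z|\F_{t-1}]\ge\gamma C$. If $S<2C$, then $\E[Z|\F_{t-1}]\ge\delta/2-\gamma C\ge\gamma C$.

\emph{Step 4: detection.} Given $\F_{t-1}$, the variable $Z$ is a function of $L$ with values in an interval of length $\ell=2b\int(1-a)^{-1}\mu(\mathrm da)$. So either $Z\le\gamma C+\ell$ throughout or $Z\ge\gamma C$ throughout. In both cases, $Z'=Z\wedge(\gamma C+\ell)$ has conditional mean at least $\gamma C$. For $\eta\le1/(2nv)$, apply Lemma \ref{lem:prod} with $\lambda^i_t=\eta v$, $U^i_t=\eta(V_i+v)$ and $U_t=\eta(Z'+nv)_+$. This gives
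\[
g_t\ge\eta\gamma C-\eta^2\bigl((\gamma C+\ell+nv)^2+n^2v^2\bigr),
\]
which is a positive constant for small $\eta$. Hence, for every threshold, the e-process of some desk reaches it almost surely. This proves $\rho^{(n)}(F)\ge\rho_*(F)$.

Finally, this e-process depends on $(F,c)$ only through $(\mu,\gamma,\eta)$. The finitely supported measures $\mu$ on $(0,1)$ with $\rho_\mu\le\rho$ have a countable weakly dense subset, and the condition $\rho_\mu(F)>c$ is weakly open. So we may take $\mu$ from this subset, and $\gamma$ and $\eta$ from $\{2^{-j}:j\in\N\}$ with $\eta v\le1$. A mixture of these countably many e-processes with positive weights gives one backtest for all $F\in\M_\infty$ and all $c<\rho_*(F)$. \qed

\end{document}
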